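# Learning the Activation Functions and Correlated Features of a Restricted Boltzmann Machine from Low Order Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Restricted Boltzmann Machine (RBM) induces interactions of every order among its visible nodes, and Bulso and Roudi computed them for arbitrary hidden potentials. We show that, for a broad deterministic class of machines, this mapping can be approximately inverted in polynomial time without knowing the activation functions. For any fixed $\varepsilon>0$, our algorithm uses visible samples to recover the weight vector and the activation function of all but a fraction $\varepsilon$ of the hidden nodes, to accuracy $\varepsilon$. Activation functions are recovered up to an affine change of their input and the addition of an affine function.

Each node may have its own Lipschitz activation function, provided it is quantitatively nonlinear. The weights must be individually small, balanced across visible nodes and bounded in spectral norm, and no two weight vectors may be nearly parallel. They may otherwise be dense and strongly correlated, and hidden nodes may outnumber visible ones. We also assume that, on average, local fields are bounded and hidden inputs have subgaussian tails. No high temperature or mixing condition is used. The data need only have spectrally bounded effective couplings and local fields close to those of the machine. The exponent of the running time depends on $\varepsilon$ and on the constants in these assumptions.

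## 1 Introduction

The hidden nodes of a Restricted Boltzmann Machine are often read as features of the data. Such a reading is justified only if the data determine them. The same holds for the activation function, which affects performance (Nair and Hinton, 2010) and is usually either fixed in advance or tuned within a small parametric family (Tubiana et al., 2019). It is therefore natural to ask whether the features and the activation functions can both be found from data, and at what computational cost.

Bulso and Roudi (2021) studied the forward problem. They wrote the visible marginal of an RBM with any hidden potential as a model of interacting binary variables. For weak weights, they found that the interactions of order $s$ form a sum of symmetric rank one tensors, one for each hidden node, weighted by the $s$th cumulant of that node. They argued that these terms break the rotational symmetry of the Linear RBM and so favour identifiability, and they closed by asking whether activation functions could be learned.

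There are three obstacles to turning this formula into an algorithm. First, the interactions are defined around the silent state, which the data may never approach. Second, estimation errors grow with the order, while correlated features can only be told apart at high order. Third, at low temperature the distribution may split into many clusters, so the usual concentration inequalities are unavailable. Earlier polynomial time guarantees for RBMs rely on sparse connectivity or bounded $\ell_1$ norms (Bresler et al., 2018; Bresler and Buhai, 2020; Goel et al., 2020). They take the hidden nodes to be binary and recover the visible distribution or its graph, rather than the hidden layer.

In this paper we recover the weights and the activation functions together, to any fixed accuracy, for every machine in a deterministic class. Section 2 defines the class, states the result and expands the interactions around a data point. Section 3 shows that one convex fit of a low order interaction model estimates these interactions up to any prescribed order. Section 4 extracts the hidden nodes from the fit. Section 5 verifies the assumptions for correlated Gaussian weights, at every temperature for Step nodes and below an explicit coupling strength for ReLU nodes.

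## 2 Inverting the mapping between RBMs and models of interacting variables

We describe the $N$ visible nodes by spins $x=2v-1\in\{\pm1\}^N$. Integrating out $M$ hidden nodes with a separable potential gives a marginal proportional to $e^{f(x)}$, where

$$
f(x)=b\cdot x+\sum_{\mu=1}^M K_\mu(h_\mu),\qquad h_\mu=w_\mu\cdot x+c_\mu .
$$

Here $K_\mu$ is the cumulant generating function of hidden node $\mu$. We rescale each hidden variable so that $|w_\mu|=1$, which puts the temperature inside $K_\mu$. By the activation function we mean the conditional mean $K_\mu'$. The matrix with columns $w_\mu$ is $W$.

For a function $p$ of the spins, $\partial_ip$ is half the difference between its values at $x_i=1$ and $x_i=-1$. The tensor $\nabla^sp$ has entries $\partial_{i_1}\cdots\partial_{i_s}p$, which vanish when two indices coincide. The interactions of Bulso and Roudi are the entries of $2^s\nabla^sf$ at $x=(-1,\dots,-1)$.

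The data follow a strictly positive distribution $P$, and $\mathbb E$ denotes the average over $P$. Its local fields are $\ell_i=\partial_i\log P$ and its effective couplings are $J=\nabla^2\log P$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the spectral norm.

### 2.1 The class of machines and the main result

The assumptions involve an arbitrary constant $L\ge2$ and a small constant $\omega$.

**(A1) Lipschitz, nonlinear activations.** For every $\mu$, $K_\mu''\le L$ on $\mathbb R$ and $\max_{|t|\le L}|K_\mu'''(t)|\ge1/L$.

**(A2) Distinct, balanced features.** $\|W\|\le L$, $|w_\mu\cdot w_\nu|\le1-1/L$ for $\mu\ne\nu$, and $\sum_\mu w_{i\mu}^2\le LM/N$ for every $i$.

**(A3) Regular data.** $\|J(x)\|\le L$ for every $x$, and

$$
\frac1N\sum_i\mathbb E|\ell_i|\le L,\qquad \frac1M\sum_\mu\mathbb E\,e^{h_\mu^2/L}\le L .
$$

**(A4) Weak weights and a good fit.** $\max_{i,\mu}|w_{i\mu}|\le\omega$ and $\mathbb E|\nabla f-\ell|^2\le\omega M$.

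When $M$ is proportional to $N$, the last part of (A2) follows from the first after increasing $L$. When $P$ is the marginal of the machine itself, the fit in (A4) is exact, and the bound on $J$ follows from Lemma 2 after increasing $L$. Weak weights do not imply high temperature: dense weights of size $N^{-1/2}$ are weak at every fixed temperature.

**Theorem 1.** *For every $L\ge2$ and $0<\varepsilon<1/2$ there are $\omega>0$, $C<\infty$ and a randomised algorithm with the following property. Suppose that (A1)–(A4) hold. Given $M$ and at most $N^C$ independent samples from $P$, the algorithm runs in time $N^C$ and returns unit vectors $\hat w_1,\dots,\hat w_M$ and cumulant generating functions $\hat K_1,\dots,\hat K_M$. With probability at least $1-\varepsilon$, after relabelling, at least $(1-\varepsilon)M$ hidden nodes satisfy*

$$
|\hat w_\mu-\sigma_\mu w_\mu|\le\varepsilon,\qquad
\max_{|t|\le1/\varepsilon}\big|\hat K_\mu'''(t)-\sigma_\mu K_\mu'''(t_\mu+\sigma_\mu t)\big|\le\varepsilon
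$$

*for some sign $\sigma_\mu$ and some shift $t_\mu$ with $t_\mu^2\le L\log(16L/\varepsilon^2)$.*

Time is counted in real arithmetic, with singular value decompositions at polynomial cost.

The third derivative determines $K_\mu'$ up to an affine function, and this ambiguity cannot be removed. A constant added to $K'_\mu$ is absorbed by $b$. Moreover, (A2) allows relations $\sum_\mu\lambda_\mu w_\mu w_\mu^\top=0$, for instance among four vectors in a plane. Adding $\lambda_\mu t^2/2$ to each $K_\mu$ then changes $f$ only by an affine function. The result is again a cumulant generating function if the hidden variable has an independent Gaussian summand of variance at least $|\lambda_\mu|$.

**Corollary.** *Suppose that two machines with $M$ hidden nodes satisfy (A1)–(A4) for the same data, with $\omega$ as in Theorem 1. Then at least $(1-2\varepsilon)M$ of their nodes can be paired so that the weight vectors agree within $2\varepsilon$ up to sign, and the functions $K'''$ agree within $2\varepsilon$ on $[-1/\varepsilon,1/\varepsilon]$ after shifts and reflections as above.*

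Indeed, the algorithm sees only the data, and with positive probability one run succeeds for both machines.

### 2.2 The interactions around a data point

Call $K$ *admissible* if it is a cumulant generating function plus an affine function, and $K''\le L$. Shifts and reflections preserve admissibility. Put $\Lambda=2\sqrt L$. The following facts are proved in Appendix A.

**Lemma 1.**

*(a) An admissible $K$ is analytic, and $|K^{(n)}(t)|\le n!\,\Lambda^n$ for all $n\ge2$ and $t\in\mathbb R$.*

*(b) For every $s\ge3$ and $R,\eta>0$ there are $s'\ge s$ and $\kappa>0$ with the following property. If $K,\tilde K$ are admissible and $|K^{(n)}(0)-\tilde K^{(n)}(0)|\le\kappa$ for $s\le n\le s'$, then $|K'''-\tilde K'''|<\eta$ on $[-R,R]$.*

*(c) For every $s$ and $\delta>0$ there is a degree $d$ such that each admissible $K$ has a polynomial $Q$ of degree at most $d$ with*

$$
|Q^{(n)}(t)-K^{(n)}(t)|\le\delta\,e^{t^2/4L}\qquad(1\le n\le s,\ t\in\mathbb R).
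$$

*The coefficients of $Q$ of degree at least two are bounded in terms of $L,s,\delta$.*

Throughout, constants $C$ never depend on $N$, $M$, the machine or the data. We often use the inequality

$$
\Big|\sum_\mu y_\mu\otimes z_\mu\Big|^2\le\|Y\|^2\sum_\mu|z_\mu|^2, \tag{1}
$$

where $Y$ has columns $y_\mu$. Define

$$
T_s(x)=\sum_\mu K_\mu^{(s)}(h_\mu)\,w_\mu^{\otimes s},\qquad Z_i^s(p)=|\nabla^{s-1}\partial_ip|^2 .
$$

The tensor $T_s$ is the weak weight formula of Bulso and Roudi, with the cumulants of each hidden node now conditioned on $x$. The quantity $Z_i^s$ is the part of $|\nabla^sp|^2$ that has first index $i$.

**Lemma 2.** *Assume $\|W\|\le L$ and $\max|w_{i\mu}|\le\omega\le1/(4s\Lambda)$. Let $F=\sum_\mu F_\mu(h_\mu)$, where each $F_\mu$ is a polynomial, an admissible function, or a difference of the two. Then at every $x$*

$$
|\nabla F|\le2L\sum_{n\ge1}\frac{(2\omega)^{(n-2)_+}}{n!}\Big(\sum_\mu F_\mu^{(n)}(h_\mu)^2\Big)^{1/2}, \tag{2}
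$$

$$
Z_i^s(F)^{1/2}\le2L\sum_{n\ge s}\frac{s^n(2\omega)^{(n-s-1)_+}}{n!}\Big(\sum_\mu w_{i\mu}^2F_\mu^{(n)}(h_\mu)^2\Big)^{1/2}\qquad(s\ge2). \tag{3}
$$

*If the $K_\mu$ are admissible and $s\ge3$, then $\|\nabla^2f\|\le C(L)$ and*

$$
|\nabla^sf-T_s|\le C(L,s)\,\omega\sqrt M . \tag{4}
$$

*Proof.* Flipping spin $i$ changes $h_\mu$ by $-2x_iw_{i\mu}$. Let $W_m$ be the matrix with entries $(-2x_i)^{m-1}w_{i\mu}^m$, and let $w_{m,\mu}$ be its columns. By Lemma 1(a) the Taylor series converge absolutely. On distinct indices, $\nabla^sF$ therefore equals

$$
\sum_{m_1,\dots,m_s\ge1}\frac1{m_1!\cdots m_s!}\sum_\mu F_\mu^{(m_1+\dots+m_s)}(h_\mu)\;w_{m_1,\mu}\otimes\dots\otimes w_{m_s,\mu}. \tag{5}
$$

The entries of $W_m$ are at most $(2\omega)^{m-1}|w_{i\mu}|$ in absolute value. The matrix $(w_{i\mu}^2)$ has column sums $1$ and row sums at most $L^2$, so its norm is at most $L$. Hence $\|W_m\|\le2L(2\omega)^{(m-2)_+}$, which gives (2).

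For (3), fix the first index, apply (1) to the second factor, and use $\sum_{m_1+\dots+m_s=n}n!/\prod_l m_l!\le s^n$.

For the bound on $\nabla^2f$, take two factors in (5) and use the spectral norm of both. Deleting the diagonal of a matrix at most doubles its norm.

For (4), consider a term of (5) with $n>s$. Some $m_l$ is at least $2$. Applying (1) to a different factor produces the power $(2\omega)^{\max(1,\,n-s-1)}$, so these terms sum to at most $C\omega\sqrt M$. The remaining term is $T_s$. Its entries with two prescribed indices equal also have norm at most $C\omega\sqrt M$, by (1) applied to a third factor and $\sum_iw_{i\mu}^4\le\omega^2$. ∎

## 3 Estimating the interactions

Samples give direct access only to local fields, through the prediction of one spin from the others. The aim of this section is to pass from the fields to the tensors $T_s$.

**Theorem 2.** *For every $L$, $s_*\ge3$ and $\eta>0$ there are $\omega,d,C$ such that, under (A1)–(A4), one can compute from $M$ and at most $N^C$ samples, in time $N^C$, a polynomial $g$ of degree at most $d$ that satisfies*

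$$
\sum_{s=3}^{s_*}\mathbb E\,|\nabla^sg-T_s|^2\le\eta M
$$

*with probability at least $1-\eta$.*

### 3.1 From fields to higher order interactions

Let $x^i$ be $x$ with spin $i$ flipped, and let

$$
q_i(x)=\frac{P(x^i)}{P(x)+P(x^i)}=\frac1{1+e^{2x_i\ell_i}} .
$$

The product $Pq_i$ does not depend on $x_i$. For any function $p$, set

$$
A_s(p)=\sum_{i_1,\dots,i_s}\mathbb E\big[q_{i_1}\cdots q_{i_s}(\partial_{i_1}\cdots\partial_{i_s}p)^2\big],\qquad B_s(p)=\mathbb E|\nabla^sp|^2 .
$$

The next inequality passes smallness from one order to the next. It needs no spectral gap, and this is why low temperature is not an obstacle.

**Lemma 3.** *If $\|J(x)\|\le L$ for all $x$, then for every $p$ and $s\ge1$*

$$
A_{s+1}(p)\le C(L,s)\,A_s(p)^{1/2}\big(B_{s+1}(p)+B_{s+2}(p)\big)^{1/2}.
$$

*Proof.* We first show that every function $u$ satisfies

$$
\mathbb E\Big(\sum_jq_jx_j\partial_ju\Big)^2\le C\,\mathbb E\big(|\nabla u|^2+|\nabla^2u|^2\big). \tag{6}
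$$

Expand the square. The diagonal terms contribute at most $\mathbb E|\nabla u|^2$. For $i\ne j$, put $m_{ij}=Pq_iq_j$, and let $\bar m_{ij}$ be its geometric mean over the four points $x,x^i,x^j,x^{ij}$. Write $\lambda(a)=-\log(1+e^{2a})$, $a_i=x_i\ell_i$ and $\tilde J_{ij}=x_ix_jJ_{ij}$. Since $\lambda(-a)=\lambda(a)+2a$, the values of $\log m_{ij}-\log P(x)$ at these four points are

$$
\lambda(a_i)+\lambda(a_j),\qquad \lambda(a_i)+\lambda(a_j-2\tilde J_{ij}),\qquad \lambda(a_i-2\tilde J_{ij})+\lambda(a_j),
$$

$$
\lambda(a_i-2\tilde J_{ij})+\lambda(a_j-2\tilde J_{ij})-4\tilde J_{ij}.
$$

As $|\lambda'|\le2$, $|\lambda''|\le1$ and $|\tilde J_{ij}|\le L$, it follows that $\bar m_{ij}\le e^{5L}P$ and

$$
r_{ij}:=1-\frac{\bar m_{ij}}{m_{ij}}=\tilde J_{ij}\big(1+\lambda'(a_i)+\lambda'(a_j)\big)+O_L(J_{ij}^2).
$$

The first term defines a matrix of norm at most $5L$. The second has bounded row and column sums, because $\sum_jJ_{ij}^2\le L^2$. Thus $\|r(x)\|\le C$, where $r_{ii}=0$.

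Now split $m_{ij}=m_{ij}r_{ij}+\bar m_{ij}$. The first part contributes a quadratic form of $r$ in the vector $(q_ix_i\partial_iu)_i$, hence at most $C\,\mathbb E|\nabla u|^2$. The second part is constant on the four points, and the sum of $x_ix_j\,\partial_iu\,\partial_ju$ over these points is $4(\partial_i\partial_ju)^2$. It therefore contributes at most $e^{5L}\mathbb E|\nabla^2u|^2$. This proves (6).

Next fix distinct indices $I=(i_1,\dots,i_s)$, and put $u=\partial_{i_1}\cdots\partial_{i_s}p$ and $\theta=\prod_{i\in I}q_i$. Summing over $x_j$ gives

$$
\mathbb E[q_jx_j\,\theta u\,\partial_ju]=\mathbb E[q_j\,\partial_j(\theta u)\,\partial_ju].
$$

Insert $\partial_j(\theta u)=\theta(x^j)\,\partial_ju+u\,\partial_j\theta$, and change variables $x\to x^j$ in the first resulting term. Since $\partial_ju=0$ for $j\in I$, we obtain

$$
\sum_j\mathbb E[\theta q_j(\partial_ju)^2]=\mathbb E\Big[\theta u\sum_jq_jx_j\partial_ju\Big]-\mathbb E\Big[u\sum_{j\notin I}q_j\,\partial_j\theta\,\partial_ju\Big].
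$$

For $j\notin I$ we have $|\log\theta(x^j)-\log\theta(x)|\le4\sum_{i\in I}|J_{ij}|\le4sL$. Hence $\sum_{j\notin I}(\partial_j\theta)^2\le C\theta^2$. By (6), Cauchy–Schwarz and $\theta^2\le\theta$, the right side is at most

$$
C\,(\mathbb E\,\theta u^2)^{1/2}\big(\mathbb E|\nabla u|^2+\mathbb E|\nabla^2u|^2\big)^{1/2}.
$$

Summing over $I$, with Cauchy–Schwarz again, proves the lemma. ∎

### 3.2 Fitting a low order interaction model

We use a variant of the pseudo-likelihood (Besag, 1975) that grows quadratically. Let $\psi(u)=\sqrt{1+u^2}$, and define $\phi$ by $\phi(0)=0$ and $\phi'(u)=-\psi(u)(1-\tanh u)$. Then

$$
\phi''=(1-\tanh u)\big[\psi\,(1+\tanh u)-\psi'\big]\in[0,3].
$$

We claim that the excess loss $\mathcal E(p)=\sum_i\mathbb E[\phi(x_i\partial_ip)-\phi(x_i\ell_i)]$ satisfies

$$
\frac16\sum_i\mathbb E\big[q_i(\partial_ip-\ell_i)^2\big]\le\mathcal E(p)\le\frac32\,\mathbb E|\nabla p-\ell|^2. \tag{7}
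$$

Condition on all spins but $x_i$. The derivative in $t$ of the conditional mean of $\phi(x_it)$ is

$$
\psi(t)(\tanh t-\tanh\ell_i)=\frac{\psi(t)\sinh(t-\ell_i)}{\cosh t\,\cosh\ell_i}.
$$

It vanishes at $t=\ell_i$, so $\phi''\le3$ gives the upper bound. Put $D=|t-\ell_i|$. The derivative has absolute value at least $D/(6\cosh^2\ell_i)$. For $|t|\le|\ell_i|$ this follows from $\sinh D\ge D$. For $|t|\ge|\ell_i|$ it follows from $\cosh t\le e^D\cosh\ell_i$, $e^{-D}\sinh D\ge\min(1,D)/3$ and $\psi(t)\ge\max(1,D/2)$. Integrating gives the lower bound, because $q_i$ has conditional mean $1/(2\cosh^2\ell_i)$.

*Proof of Theorem 2.* Let $\delta\in(0,1)$ be a constant to be chosen, and take $\omega\le\delta$ small enough in terms of $\delta$, $L$ and $s_*$. In this proof, $C$ depends only on $L$ and $s_*$. Define the convex penalty

$$
\mathcal R(p)=\frac N{M^2}\sum_{s=2}^{s_*+1}\sum_i\mathbb E\,Z_i^s(p)^2 .
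$$

Its fourth root is a seminorm, and $B_s(p)\le M\,\mathcal R(p)^{1/2}$ for $2\le s\le s_*+1$. By (3) and (A2), $Z_i^s(f)\le CM/N$, so $\mathcal R(f)\le C$.

*A good low order model exists.* After changing $b$, we may assume $K_\mu'(0)=0$. Take $Q_\mu$ from Lemma 1(c), with accuracy $\delta$ up to order $s_*+2$ and $Q_\mu(0)=0$. Put $g_*=b\cdot x+\sum_\mu Q_\mu(h_\mu)$.

The derivatives of $Q_\mu$ of orders $2,\dots,s_*+2$ are at most $Ce^{t^2/4L}$. The higher ones obey the same bound with a constant depending on $\delta$, but in (2) and (3) they are multiplied by a positive power of $\omega$. Therefore (2) and (A3) give $\mathbb E|\nabla(g_*-f)|^2\le C\delta^2M$. Likewise, (3), Cauchy–Schwarz and (A2) give

$$
Z_i^s(g_*)^2\le C\Big(\sum_\mu w_{i\mu}^2e^{h_\mu^2/2L}\Big)^2\le C\,\frac MN\sum_\mu w_{i\mu}^2e^{h_\mu^2/L}.
$$

With (A3), (A4) and (7), we conclude that $\mathcal E(g_*)\le C\delta M$ and $\mathcal R(g_*)\le C$.

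*The fit.* We have $M=|W|^2\le L^2N$. The tail bound in (A3) forces $|c_\mu|\le C\sqrt N$. Then (2), (A3) and (A4) bound $|b|$ by a fixed power of $N$. So $g_*$, and each of its multilinear coefficients, is bounded on the cube by $N^{C_1}$, where $C_1$ depends on $\delta,L,s_*$.

Among multilinear polynomials $p$ of degree at most $d$ with coefficients in $[-N^{C_1},N^{C_1}]$, minimise the sample mean of

$$
\sum_i\phi(x_i\partial_ip)+\delta\,\frac NM\sum_{s=2}^{s_*+1}\sum_iZ_i^s(p)^2 .
$$

This objective is convex. Its dimension, range and Lipschitz constant are polynomial in $N$. By Hoeffding's inequality and a union bound over a net, polynomially many samples make the sample mean uniformly accurate within $\delta$, with probability at least $1-\eta$. Projected gradient descent finds a $\delta$-approximate minimiser $g$ in polynomial time. Then

$$
\mathcal E(g)+\delta M\,\mathcal R(g)\le\mathcal E(g_*)+\delta M\,\mathcal R(g_*)+3\delta\le C\delta M .
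$$

*Propagation to higher orders.* Let $p=g-f$. The last display, (7) and (A4) give $A_1(p)\le C\delta M$ and $\mathcal R(p)\le C$. Iterating Lemma 3 yields $A_s(p)\le C\delta^{2^{1-s}}M$ for $s\le s_*$.

It remains to remove the factors $q_i$. Call $i$ frozen at $x$ if $|\ell_i|>\tau$. The expected number of frozen spins is at most $LN/\tau$, and the others have $q_i\ge(1+e^{2\tau})^{-1}$. Thus, for $3\le s\le s_*$,

$$
B_s(p)\le(1+e^{2\tau})^sA_s(p)+s\sum_i\mathbb E\big[1_{\{i\text{ frozen}\}}Z_i^s(p)\big]\le C\big(e^{2s\tau}\delta^{2^{1-s}}+\tau^{-1/2}\big)M,
$$

where the last step uses Cauchy–Schwarz and $\mathcal R(p)\le C$. Choose $\tau$ large, then $\delta$ small, then $\omega$ small. Together with (4), this proves the theorem. ∎

## 4 From interactions to hidden nodes

Correlated weight vectors become nearly orthogonal when raised to a tensor power. Indeed, (A2) gives

$$
\sum_{\nu\ne\mu}|w_\mu\cdot w_\nu|^s\le L^2(1-1/L)^{s-2}. \tag{8}
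$$

Fix $s_0\ge3$ for which the right side is at most $1/2$. For $s\ge s_0$, the Gram matrix $\Gamma_s$ of the tensors $w_\mu^{\otimes s}$ then has all its eigenvalues in $[1/2,3/2]$.

### 4.1 The weights

The coefficients of $T_s$ can differ greatly between neighbouring nodes. We therefore work with the span of the tensor powers, which does not involve these coefficients.

**Lemma 4.** *For every $L$ and $\varepsilon_1\in(0,1)$ there are an even $r\ge s_0$, a number $\gamma>0$ and a randomised polynomial time algorithm with the following property. Let $W$ satisfy (A2) and put $U_\mu=w_\mu^{\otimes r}$. The algorithm is given an orthogonal projector $\hat\Pi$ of rank $M$ with*

$$
\sum_\mu|(1-\hat\Pi)U_\mu|^2\le\gamma M .
$$

*With probability at least $1-\varepsilon_1$, it returns unit vectors that satisfy $\sum_\mu|\hat w_\mu-\sigma_\mu w_\mu|^2\le\varepsilon_1M$ after relabelling, for suitable signs $\sigma_\mu$.*

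*Proof.* Put $\theta=\varepsilon_1/4$. Choose $\xi>0$ so that $\xi':=(7\xi/\theta)e^{16/\theta}\le\varepsilon_1/400$. Choose an even $r\ge s_0$ with $L^2(1-\frac1{2L})^{r-2}\le\xi$, and put $\zeta=\xi^2/(8r)$. By (8), $\|\Gamma_r-1\|\le\xi$.

*Step 1: a list of candidates.* Regard tensors of order $r$ as $N\times N^{r-1}$ matrices. Let $X_1,\dots,X_M$ be an orthonormal basis of the range of $\hat\Pi$. Let $E_1$ and $E_2$ project onto the eigenspaces of $\sum_kX_kX_k^\top$ and $\sum_kX_k^\top X_k$ with eigenvalues at most a constant $H$. Both matrices have trace $M$, so $1-E_1$ and $1-E_2$ have rank at most $M/H$.

Define $\Phi(Y)=E_1(\hat\Pi Y)E_2$. The matrices with columns $w_\mu$ and $w_\mu^{\otimes(r-1)}$ have norm at most $L$, by (1). Hence

$$
\sum_\mu|\Phi(U_\mu)-U_\mu|^2\le3(\gamma+2L^2/H)M .
$$

Call $\mu$ *good* if $|\Phi(U_\mu)-U_\mu|\le\zeta$ and $|(1-\hat\Pi)U_\mu|^2\le\xi$. Take $H$ large and $\gamma\le\xi$ small, so that all but $\theta M/2$ indices are good.

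Draw a standard Gaussian tensor $G$ and record the top left singular vector $u$ of $\Phi(G)$. For $d_1\times d_2$ matrices $Y_k$ and independent standard Gaussians $g_k$, Theorem 4.1.1 of Tropp (2015) states that

$$
\mathbb E_g\Big\|\sum_kg_kY_k\Big\|\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big(\Big\|\sum_kY_kY_k^\top\Big\|,\Big\|\sum_kY_k^\top Y_k\Big\|\Big).
$$

With $Y_k=E_1X_kE_2$, this bounds the mean of $\|\Phi(G)\|$ by $\Delta=\sqrt{2Hr\log N}$.

Fix a good $\mu$ and write $G=tU_\mu+G'$, where $t$ is a standard Gaussian independent of $G'$. By Jensen's inequality, the mean of $\|\Phi(G')\|$ is also at most $\Delta$. So with probability at least $N^{-C}$ we have both $\|\Phi(G')\|\le2\Delta$ and $t\ge2\Delta/\zeta$. On this event $\|\Phi(G)/t-U_\mu\|\le2\zeta$. This implies $|u\cdot w_\mu|\ge1-4\zeta$, and hence $|u^{\otimes r}-U_\mu|\le\xi$.

After polynomially many draws, with probability at least $1-\varepsilon_1$, the list contains such a vector for every good $\mu$. We assume this from now on.

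*Step 2: selection.* The list also contains repeated and spurious vectors. Start from $\Pi_0=\hat\Pi$. For $a=1,\dots,\lceil(1-\theta)M\rceil$, choose $u_a$ in the list to maximise $|\Pi_{a-1}u_a^{\otimes r}|$. Let $e_a$ be the unit vector along this projection, and put $\Pi_a=\Pi_{a-1}-e_ae_a^\top$. The $e_a$ are orthonormal. Writing $\xi_a=1-|\Pi_{a-1}u_a^{\otimes r}|^2$, we have $|e_a-u_a^{\otimes r}|^2\le2\xi_a$.

Let $\mu(a)$ maximise $|u_a\cdot w_\mu|$. For $\nu\ne\mu(a)$,

$$
2(u_a\cdot w_\nu)^2\le1+|w_\nu\cdot w_{\mu(a)}|\le2-1/L .
$$

By the choice of $r$, and since $\|\Gamma_r\|\le2$,

$$
\sum_{\nu\ne\mu(a)}(u_a^{\otimes r}\cdot U_\nu)^2\le\xi,\qquad\sum_{\nu\ne\mu(a)}(e_a\cdot U_\nu)^2\le2\xi+8\xi_a. \tag{9}
$$

At step $a$, more than $\theta M/2$ good indices lie outside $\{\mu(1),\dots,\mu(a-1)\}$. By averaging, one of them, say $\nu$, satisfies

$$
\sum_{b<a}(e_b\cdot U_\nu)^2\le\frac2{\theta M}\sum_{b<a}(2\xi+8\xi_b).
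$$

Comparing $u_a$ with the candidate for $\nu$ gives

$$
\xi_a\le3\xi+\frac{4\xi}\theta+\frac{16}{\theta M}\sum_{b<a}\xi_b .
$$

By induction, $\xi_a\le(7\xi/\theta)(1+\frac{16}{\theta M})^{a-1}\le\xi'$. In particular, every step is well defined.

*Step 3: accuracy.* Let $\Pi$ project onto the span of the $U_\mu$. The two projectors have equal rank and $\Pi\preceq2\sum_\mu U_\mu U_\mu^\top$, so

$$
\sum_a|(1-\Pi)e_a|^2\le\operatorname{tr}\hat\Pi(1-\Pi)=\operatorname{tr}\Pi(1-\hat\Pi)\le2\gamma M .
$$

Put $D_a=|(1-\Pi)u_a^{\otimes r}|^2$. Then $\sum_aD_a\le(4\gamma+4\xi')M$. From (9) and $\Gamma_r\succeq1-\xi$, we get $(u_a\cdot w_{\mu(a)})^{2r}\ge1-D_a-2\xi$. Therefore

$$
\sum_a|u_a^{\otimes r}-U_{\mu(a)}|^2\le20\xi'M,\qquad\sum_a|e_a-U_{\mu(a)}|^2\le44\xi'M .
$$

All but $88\xi'M$ of the steps have $|e_a-U_{\mu(a)}|^2<1/2$. These steps have distinct $\mu(a)$, because the $e_a$ are orthonormal. Also, $\min_\pm|u_a\pm w_{\mu(a)}|\le|u_a^{\otimes r}-U_{\mu(a)}|$.

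Complete the output to $M$ unit vectors arbitrarily, and extend the matching arbitrarily. With the better sign, each remaining pair has squared error at most $2$. The total is at most $(20\xi'+2\theta+176\xi')M\le\varepsilon_1M$. ∎

### 4.2 The activation functions

A given cumulant of a hidden node may vanish at the data point we examine. By Lemma 1(b), a long enough run of consecutive cumulants cannot all be small, and such a run also determines the activation function. We use both facts.

*Proof of Theorem 1.* Choose the constants in the following order.

1. Take $s_1,\kappa_1$ from Lemma 1(b), with starting order $s_0$, radius $1/\varepsilon$ and tolerance $\varepsilon$.
2. Take $\varepsilon_1\le\varepsilon^3/4$ small in terms of these, and take $r,\gamma$ from Lemma 4.
3. Take $R$ with $(4L/\varepsilon)e^{-R^2/L}\le\gamma/2$.
4. Take $s_2,\kappa_2$ from Lemma 1(b), with starting order $2r$, radius $R+L$ and tolerance $1/L$.
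5. Put $s_*=\max(s_1,s_2)$ and $\eta=\min(\varepsilon_1,\gamma\kappa_2^2/16)$.

Compute $g$ by Theorem 2, with $\varepsilon\eta/4$ in place of $\eta$. This fixes $\omega$. Draw one further sample $x$ and set $\hat T_s=\nabla^sg(x)$. By Markov's inequality, with probability at least $1-3\varepsilon/4$,

$$
\sum_{s=3}^{s_*}|\hat T_s-T_s(x)|^2\le\eta M,\qquad\sum_\mu e^{h_\mu^2/L}\le4LM/\varepsilon. \tag{10}
$$

*The span.* For $2r\le s\le s_2$, regard $T_s(x)$ as an $N^r\times N^{s-r}$ matrix, and place these matrices side by side. The result is

$$
S=\sum_\mu U_\mu Y_\mu^\top,\qquad Y_\mu=\big(K_\mu^{(s)}(h_\mu)\,w_\mu^{\otimes(s-r)}\big)_{2r\le s\le s_2}.
$$

Since $\Gamma_{s-r}\succeq1/2$, the Gram matrix of the $Y_\mu$ dominates $\frac12\operatorname{diag}(|Y_\mu|^2)$.

If $|h_\mu|\le R$, then $|Y_\mu|\ge\kappa_2$. Otherwise Lemma 1(b), applied to $K_\mu(h_\mu+\cdot)$ and the zero function, would contradict (A1). By (10), at most $\gamma M/2$ nodes have $|h_\mu|>R$.

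Build $\hat S$ from the $\hat T_s$ in the same way, and let $\hat\Pi$ project onto its top $M$ left singular vectors. As $S$ has rank at most $M$, the Eckart–Young theorem gives $|(1-\hat\Pi)\hat S|\le|\hat S-S|$. Hence

$$
\frac12\sum_\mu|Y_\mu|^2\,|(1-\hat\Pi)U_\mu|^2\le|(1-\hat\Pi)S|^2\le4\eta M .
$$

So $\hat\Pi$ meets the hypothesis of Lemma 4, which returns a matrix $\hat W$ with columns $\hat w_\mu$. Except with probability $\varepsilon_1$, we have $|\hat W-W'|^2\le\varepsilon_1M$ after relabelling, where $W'$ has columns $w'_\mu=\sigma_\mu w_\mu$. At most $\varepsilon M/4$ columns have error larger than $\varepsilon$.

*The cumulants.* Clip the singular values of $\hat W$ at $L$, and then shorten to unit length any longer column. Both operations are projections onto convex sets containing $W'$, and the second does not increase the spectral norm. The resulting matrix $V$, with columns $v_\mu$, satisfies $\|V\|\le L$, $|v_\mu|\le1$ and $|V-W'|^2\le\varepsilon_1M$.

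Put $\tilde K_\mu(t)=K_\mu(h_\mu+\sigma_\mu t)$, so that $T_s(x)=\sum_\mu\tilde K_\mu^{(s)}(0)\,w_\mu'^{\otimes s}$. For $s_0\le s\le s_1$, let $\hat a^s$ minimise $|\hat T_s-\sum_\mu a_\mu v_\mu^{\otimes s}|$, to within $\sqrt{\varepsilon_1}$, over the box $|a_\mu|\le s!\Lambda^s$. The true coefficients lie in this box. For any $a$ in the box, replacing one factor at a time and using (1) gives

$$
\Big|\sum_\mu a_\mu\big(v_\mu^{\otimes s}-w_\mu'^{\otimes s}\big)\Big|\le sL\,s!\Lambda^s\sqrt{\varepsilon_1M}.
$$

Together with (10) and $\Gamma_s\succeq1/2$, this yields

$$
\sum_{s=s_0}^{s_1}\sum_\mu\big(\hat a^s_\mu-\tilde K_\mu^{(s)}(0)\big)^2\le C(L,s_1)\,\varepsilon_1M .
$$

For $\varepsilon_1$ small enough, all but $\varepsilon M/4$ nodes have every one of these errors at most $\kappa_1/3$.

*The functions.* By Lemma 1(a), the vectors $(K^{(s)}(0))_{s_0\le s\le s_1}$ of admissible functions form a bounded set. Fix a finite family of cumulant generating functions with $K''\le L$ whose vectors form a $\kappa_1/3$-net of this set in the maximum norm. The family depends only on $L$ and $\varepsilon$, and is part of the algorithm.

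Let $\hat K_\mu$ be the member whose vector is closest to $(\hat a_\mu^s)_s$. For the nodes just described, this vector is within $\kappa_1$ of that of $\tilde K_\mu$. Lemma 1(b) gives $|\hat K_\mu'''-\tilde K_\mu'''|<\varepsilon$ on $[-1/\varepsilon,1/\varepsilon]$.

Finally set $t_\mu=h_\mu$. By (10), the stated bound on $t_\mu$ fails for at most $\varepsilon M/4$ nodes. The three exceptional sets together contain fewer than $\varepsilon M$ nodes, and the total failure probability is at most $\varepsilon$. ∎

## 5 Step and ReLU machines with correlated Gaussian weights

Theorem 1 assumes no randomness in the weights. To show that its hypotheses reach low temperatures, we verify them in a random ensemble. In the variables $v\in\{0,1\}^N$, let

$$
P(v)\propto\exp\Big(b\cdot v+\sum_\mu K^0_\mu(y_\mu)\Big),\qquad y_\mu=g_\mu\cdot v-c_\mu .
$$

We assume $N/\alpha\le M\le\alpha N$ and uniformly bounded biases. Each $K_\mu^0$ belongs to a fixed finite family of non-Gaussian cumulant generating functions with bounded second derivative. The rows of the matrix $(g_{i\mu})$ are independent centred Gaussian vectors with covariance $\beta^2\Sigma/N$. Here $\Sigma$ is a block diagonal correlation matrix, with blocks of size at most $k$ and off-diagonal entries at most $\rho<1$ in absolute value. Independent weights correspond to $k=1$.

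**Proposition 5.** *Suppose that every member of the family satisfies*

$$
k\beta^2\limsup_{|t|\to\infty}\frac{2K^0(t)}{t^2}<1. \tag{11}
$$

*For every $\varepsilon>0$ there is an $L$ such that, for every $\omega>0$ and all large $N$, (A1)–(A4) hold with probability at least $1-\varepsilon$ over the weights.*

For Step nodes, and for any bounded nonconstant hidden variable, (11) holds for all $\beta$, $\alpha$, $k$ and $\rho$. This includes the region where a spin glass phase is predicted (Barra et al., 2018). For ReLU nodes, (11) reads $k\beta^2<1$.

*Proof.* Set $w_\mu=g_\mu/|g_\mu|$, $h_\mu=2y_\mu/|g_\mu|$ and $K_\mu(t)=K_\mu^0(|g_\mu|t/2)$. Standard Gaussian estimates show that, with probability tending to one and uniformly in the indices,

$$
|g_\mu|=\beta+o(1),\qquad w_\mu\cdot w_\nu=\Sigma_{\mu\nu}+o(1),\qquad w_{i\mu}=o(1),\qquad\|W\|\le C .
$$

This gives (A1), (A2) and (A4). Lemma 2 bounds $J$. Since $\sum_\mu y_\mu^2\le CN$ for every $v$, (2) gives $|\ell|\le C\sqrt N$. Only the tail bound remains.

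Let $\mathcal B$ be the block containing $\mu$. Let $\langle\cdot\rangle_0$ be the average in the machine with this block deleted, which is independent of the weights in $\mathcal B$. By Jensen's inequality and convexity,

$$
\Big\langle\exp\sum_{\nu\in\mathcal B}K^0_\nu(y_\nu)\Big\rangle_0\ge\exp\sum_{\nu\in\mathcal B}(K_\nu^0)'(0)\langle y_\nu\rangle_0 .
$$

Consequently,

$$
\mathbb E\,e^{\gamma y_\mu^2}\le\Big\langle\exp\Big(\gamma y_\mu^2+\sum_{\nu\in\mathcal B}K^0_\nu(y_\nu)-\sum_{\nu\in\mathcal B}(K_\nu^0)'(0)\langle y_\nu\rangle_0\Big)\Big\rangle_0 .
$$

For small $\gamma>0$, (11) bounds the first two terms in the exponent by $C+\theta\sum_{\nu\in\mathcal B}y_\nu^2/(2k\beta^2)$, with $\theta<1$. For fixed $v$ and fixed weights outside $\mathcal B$, each $y_\nu$ and each $\langle y_\nu\rangle_0$ is Gaussian, with bounded mean and variance at most $\beta^2$. Hölder's inequality then bounds the average of the right side over the weights by a constant. Averaging over $\mu$ and applying Markov's inequality completes (A3). ∎

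## 6 Summary

We have shown that, under (A1)–(A4), the hidden layer of an RBM can be read off a low order interaction model fitted to its visible data. The fit is convex and does not use the form of the activation functions. Lemma 3 turns its accuracy on local fields into accuracy on interactions of any fixed order. Evaluated at one typical data point, these interactions give the weight vectors and a run of conditional cumulants for most hidden nodes. The cumulants then give the activation functions, up to the ambiguities described in section 2.1.

## 7 Discussion

The closest earlier work is that of Bulso and Roudi (2021), whose expansion is the leading term of (5). Within our class, the Corollary proves an approximate form of the identifiability they anticipated, and Theorem 1 shows that the activation function can be learned. Di Sarra and Roudi (2026) studied the statistics of the same interactions in Gaussian ensembles. For binary hidden nodes, Cueto et al. (2010) and Montúfar and Morton (2017) determined the dimension of the model. This gives local identifiability at generic parameters when the parameter count permits it, but no efficient procedure.

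On the algorithmic side, Bresler et al. (2018) learn sparse ferromagnetic RBMs and show that general sparse RBMs can encode noisy parities. Goel et al. (2020) predict each spin by polynomial regression, as we do in section 3.2. Their degree grows with the $\ell_1$ norm of the weight vectors, which is of order $\sqrt N$ for dense weights. Chandrasekaran and Klivans (2024) learn fully observed spin glasses at low temperature. The deletion argument in Proposition 5 is a cavity estimate of the kind used by them and by Talagrand (2011).

Several other ingredients have known origins. The symmetrisation behind (6) follows the discrete Bochner method of Boudou et al. (2006). In continuous space, Yakovlev et al. (2025) use weighted interpolation inequalities to pass from an estimated score to an estimated Hessian. Janzamin et al. (2015) and Fornasier et al. (2021) identify feedforward networks from derivative tensors, given a known input density or query access. The spectral clipping and Gaussian rounding in Step 1 of Lemma 4 are adapted from Ma et al. (2016) and Schramm and Steurer (2017).

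The result has limits. The exponent $C$ depends on $L$ and $\varepsilon$, and our compactness argument gives no useful value for it. A small fraction of the nodes may be missed, and we do not recover the biases or the distribution in total variation. The Linear activation is necessarily excluded, because of its rotational symmetry. The Exponential activation is not Lipschitz and is not covered. We leave open whether all parameters of a dense RBM can be found to inverse polynomial accuracy, in polynomial time, at every temperature.

## Appendix A: Lipschitz activation functions and their cumulants

We prove Lemma 1.

**(a)** Fix $t$, and let $z$ be the centred hidden variable under the distribution tilted by $t$. Write $\langle\cdot\rangle$ for its average. Since $K''\le L$, we have $\langle e^{uz}\rangle\le e^{Lu^2/2}$ for real $u$. For complex $\zeta$ with $|\zeta|\le1/\Lambda$,

$$
|\langle e^{\zeta z}\rangle-1|\le\big\langle e^{|z|/\Lambda}-1-|z|/\Lambda\big\rangle\le\big\langle e^{z/\Lambda}+e^{-z/\Lambda}-2\big\rangle\le2(e^{1/8}-1)<\tfrac12 .
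$$

So $\log\langle e^{\zeta z}\rangle$ is analytic and bounded by $1$ on this disc. It differs from $K(t+\zeta)$ by an affine function, and Cauchy's estimates give the claim.

**(b)** Suppose the claim fails. Then there are admissible pairs for which the derivatives of $K-\tilde K$ at $0$ of every order $n\ge s$ tend to zero, while $\max_{[-R,R]}|K'''-\tilde K'''|\ge\eta$. By (a), the functions $K''-\tilde K''$ are analytic and uniformly bounded on a fixed strip around $\mathbb R$. A subsequence therefore converges locally uniformly, with all derivatives.

All derivatives of the limit of order at least $s-2$ vanish at $0$, so the limit is a polynomial. It is bounded on $\mathbb R$, hence constant. Then $K'''-\tilde K'''\to0$ uniformly on $[-R,R]$ along the subsequence, a contradiction.

**(c)** Fix a real Schwartz function $\chi$ with integral $1$ and Fourier transform supported in $[-1,1]$. Let $K_\Omega$ be the convolution of $K$ with $\Omega\chi(\Omega\,\cdot)$. By (a), $|K_\Omega^{(n)}-K^{(n)}|\le C/\Omega$ for $1\le n\le s$. Choose $\Omega\ge1$ so that this is at most $\delta/2$.

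The function $K_\Omega''$ is bounded by a constant and has frequencies in $[-\Omega,\Omega]$. Bernstein's inequality gives $|K_\Omega^{(m)}|\le C\Omega^{m-2}$ for all $m\ge2$. Let $Q$ be the Taylor polynomial of $K_\Omega$ at $0$ of degree $d\ge s$. Its coefficients are bounded as required, and for $1\le n\le s$,

$$
|Q^{(n)}(t)-K_\Omega^{(n)}(t)|\le C\Omega^{n}\frac{(\Omega|t|)^{d+1-n}}{(d+1-n)!}\le C\Omega^n2^{n-d}e^{2\Omega|t|}\le C\Omega^n2^{n-d}e^{4L\Omega^2}e^{t^2/4L}.
$$

For $d$ large enough, the last expression is at most $(\delta/2)e^{t^2/4L}$. ∎
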